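# Sharp Error Exponents for Component-Decomposable Regularizers under Correlation-Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers estimate sparse parameters under weaker sparse eigenvalue conditions than the $\ell_1$-norm. We determine what this costs when the only assumption on the noise is that its correlation with each column of the design is at most $\epsilon$. We consider global solutions of least squares with one arbitrary penalty applied to all components, chosen before the response is seen. Once the sparse eigenvalue ratio exceeds the $\ell_1$ threshold, no such estimator has worst-case error linear in $\epsilon$. For $s$-sparse parameters bounded by a fixed $B$, the optimal worst-case error is $\sqrt s\,\epsilon^{1/(2-p)+o(1)}$, where $p\in(0,1)$ is determined explicitly by the ratio and its order. Regularizers with Lipschitz derivatives attain this exponent. The error becomes linear again exactly when the non-zero components are at least of order $\sqrt{\epsilon B}$. We also construct one instance on which every such penalty, even one chosen with knowledge of the true parameter, amplifies the noise exponentially in the ratio. Sparsity-constrained least squares amplifies it only linearly. The lower bounds use adversarial noise and do not apply to Gaussian noise.

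## 1 INTRODUCTION

A standard analysis of sparse regression uses two deterministic assumptions. The design $X\in\mathbb R^{m\times n}$ is well conditioned on sparse vectors, and the noise satisfies $\|X^Te/m\|_\infty\le\epsilon$. If the ratio of the *sparse eigenvalues* (SE) is small enough, $\ell_1$ methods estimate any $s$-sparse parameter with error $O(\sqrt s\,\epsilon)$ (Candès and Tao, 2007; Bickel *et al.*, 2009). Cai and Zhang (2014) found the largest ratio for which this is guaranteed.

Non-convex regularizers go past this threshold. Pan and Zhang (2013) studied *Lipschitz Sparsity-Yielding* (LSY) regularizers under the same noise assumption. They bounded the error of the global solution by a multiple of $R'(0)+\epsilon$, where $R$ is the scalar penalty, under an SE condition that can be made arbitrarily weak. Their theorem has two ingredients that the $\ell_1$ theory does not need. One is a *zero gap*, a lower bound on the non-zero components. The other is an amplitude bound, which restricts the tuning. It is natural to ask whether a better proof or a better penalty could remove them and give the error $O(\sqrt s\,\epsilon)$.

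Earlier results do not decide this. Linear bounds under weak SE conditions use more information on the noise, such as null consistency (Zhang and Zhang, 2012) or a bound on its energy (Pan and Zhang, 2015). Loh and Wainwright (2015) work with the correlation bound, but assume restricted strong convexity of the $\ell_1$ type. The closest lower bound is that of Zhang *et al.* (2017). For Gaussian noise, they show that every separable penalty has a *local* optimum with large prediction error; their bound covers global optima only for convex penalties. The barriers of Bellec (2018) and Celentano and Montanari (2022) also concern convex penalties, and that of Lin *et al.* (2026) is computational.

In this paper, we prove lower bounds for the *global* solutions of arbitrary penalties, applied equally to all components, and we match them. Let $B$ be the amplitude bound. Our contributions are as follows.

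- If a design violates the $\ell_p$ null space property for some $p<1$, one added sample with arbitrarily small covariates forces error of order $\sqrt s\,(\epsilon B^{1-p})^{1/(2-p)}$ on every penalty chosen before the response is seen (Theorem 1). This is the bound without a zero gap. The theorem covers every zero gap up to $B/2$.
- Under an $\ell_p$ restricted eigenvalue condition, an explicit LSY regularizer attains the same rate, including its dependence on the zero gap (Theorem 2).
- Under SE conditions of order at least $2s$, we obtain the exact worst-case exponent of $\epsilon$ for every ratio above the $\ell_1$ threshold. There, the amplitude bound cannot be removed, and linear error needs a zero gap of order $\sqrt{\epsilon B}$ (Theorem 3 and Corollary 2).
- There is a single instance, with a large dynamic range, on which all penalties simultaneously amplify the noise exponentially in the SE ratio (Theorem 4).

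All results concern worst-case noise. We make no claim on the cost of computing the solutions.

## 2 REGULARIZED ESTIMATORS

We observe $y=X\theta^*+e$. Fix $0<\epsilon\le B$ and $0\le\rho\le B/2$. A pair $(\theta^*,e)$ is *admissible* if
$$\|\theta^*\|_0\le s,\qquad \rho\le|\theta_i^*|\le B\ \text{ for } i\in\operatorname{supp}(\theta^*),\qquad \|X^Te/m\|_\infty\le\epsilon .$$

**Definition 1 (Regularized estimator)** *A basis function is any $R:[0,\infty)\to[0,\infty]$ with $R(0)=0$. A regularized estimator consists of a basis function and a rule that assigns to $y$ a global minimizer $\hat\theta$ of*
$$\mathcal F(\theta)=\frac1{2m}\|y-X\theta\|_2^2+r(\theta),\qquad r(\theta)=\sum_{i=1}^nR(|\theta_i|).\tag{1}$$
*The function $R$ may depend on $X,s,\epsilon,\rho,B$, but not on $y$.*

We do not require $R$ to be concave, monotone, continuous or finite. The definition covers the $\ell_0$ and $\ell_p$ penalties, SCAD, MCP and the log-sum penalty, with or without a box constraint. The regularizer is LSY if $R$ is concave, non-decreasing, positive away from $0$, and has a Lipschitz derivative.

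We study the best possible error per component,
$$\operatorname{Err}(X)=\inf_{\text{regularized estimators}}\ \sup_{(\theta^*,e)\text{ admissible}}\frac{\|\hat\theta-\theta^*\|_2}{\sqrt s}.$$
The error counts as infinite when (1) has no minimizer.

Let $A=X^TX/m$ and $\|\Delta\|_A^2=\Delta^TA\Delta$.

**Definition 2 (Sparse eigenvalues)** *The numbers $\kappa_-(q)$ and $\kappa_+(q)$ are the minimum and the maximum of $\|\Delta\|_A^2$ over $q$-sparse unit vectors. For an integer $t\ge s$, the class $\mathcal D(\kappa)$ consists of the designs with $\kappa_+(2t)\le1$ and $\kappa_-(2t)\ge1/\kappa$.*

For a given vector, $T$ denotes the indices of its $s$ largest components in magnitude, and $\bar T$ denotes the complement.

**Definition 3 ($\ell_p$ conditions)** *A design has the $\ell_p$ null space property if $\|v_T\|_p<\|v_{\bar T}\|_p$ for all non-zero $v\in\ker X$. It satisfies $\mathrm{RE}_p(\zeta,\phi)$, where $\zeta,\phi>0$, if*
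$$\|\Delta\|_A\ge\phi\|\Delta\|_2\quad\text{whenever}\quad\|\Delta_{\bar T}\|_p^p\le(1+\zeta)\|\Delta_T\|_p^p .$$

By compactness, the null space property implies $\mathrm{RE}_p(\zeta,\phi)$ for some $\zeta\in(0,1]$ and $\phi>0$.

For $p\in(0,1)$, put $a_p=(\epsilon B^{1-p})^{1/(2-p)}$. Then $\epsilon\le a_p\le\sqrt{\epsilon B}$. Our rate is
$$\Phi_p=\begin{cases}a_p,&\rho\le a_p,\\[2pt] \epsilon\,(\epsilon B/\rho^2)^{1/p-1},&a_p\le\rho\le\sqrt{\epsilon B},\\[2pt] \epsilon,&\rho\ge\sqrt{\epsilon B}.\end{cases}\tag{2}$$
It is continuous and non-increasing in $\rho$.

## 3 INFERENCE

### 3.1 A Lower Bound for Every Regularizer

Let $v\in\ker X$ and $\sigma=\operatorname{sign}(v)$. Let $X^\eta$ be obtained by appending the row $\sqrt m\,\eta\sigma^T$ to $X$ and multiplying the matrix by $\sqrt{(m+1)/m}$. Its Gram matrix is
$$H=A+\eta^2\sigma\sigma^T .$$
No sparse eigenvalue moves by more than $\eta^2n$.

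**Theorem 1** *Let $p\in(0,1)$. Suppose $v\in\ker X$ satisfies $\|v\|_\infty=1$ and $\|v_T\|_p\ge\|v_{\bar T}\|_p$. Let $K$ be such that $n\le Ks$, $\min_{i\in T}|v_i|\ge1/K$, and all absolute row sums of $A$ are at most $K$. Then, whenever $0<\eta^2\le\epsilon/(2nB)$,*
$$\operatorname{Err}(X^\eta)\ge c\,\Phi_p,$$
*where $c>0$ depends only on $p$ and $K$.*

The proof compares three requirements on $R$:

1. The noise can lower the loss along $v$ by about $\epsilon B$ per component. So $R$ must reach $\epsilon B$ at amplitude $B$.
2. Moving along $v$ replaces a few large components by many small ones. To resist this at every scale, $R(u)$ must stay above roughly $\epsilon B(u/B)^p$ as $u$ decreases.
3. A penalty much larger than $u^2$ erases true components of size $u$.

The last two requirements conflict at $u=a_p$.

With $\eta^2=\epsilon/(2nB)$, the noise used in the proof has mean square at most $2n\epsilon B$. For fixed $K$ and small $\epsilon/B$, this is much smaller than $sB^2$, the largest admissible value of $\|\theta^*\|_2^2$. The noise is still adversarial. For Gaussian noise, null consistency is available and leads to linear bounds (Zhang and Zhang, 2012). Theorem 1 shows that such information cannot be replaced by the correlation bound.

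### 3.2 An LSY Regularizer with the Same Rate

Given $\nu,\zeta\in(0,1]$ and a small constant $\beta>0$, define
$$R(u)=\epsilon u+h\Big[\Big(1+\frac uD\Big)^p-\Big(1-\frac u\delta\Big)_+^2\Big],\tag{3}$$
where
$$\delta=\max\Big\{\Big(\frac8{\nu\zeta}\Big)^{\frac1{2-p}}a_p,\ \beta\rho\Big\},\qquad h=\frac{\nu\delta^2}4,\qquad D=\Big(\frac{\zeta h}{2\epsilon B^{1-p}}\Big)^{1/p}.$$
This penalty is the sum of a linear term, an MCP (Zhang, 2010) and a shifted power. The choice of $\delta$ gives $D\ge\delta$. Hence $R'$ has Lipschitz constant at most $2h/\delta^2+h/(4D^2)\le\nu$, and the regularizer is LSY.

**Theorem 2** *Let $p\in(0,1)$ and $\nu,\zeta\in(0,1]$. Suppose $X$ satisfies $\mathrm{RE}_p(\zeta,\phi)$ and $\kappa_+(s)\le K$. There are $\beta,C>0$, depending only on $p,\nu,\zeta,\phi,K$, with the following property. For the regularizer (3) and every admissible pair, each $\theta$ with $\mathcal F(\theta)\le\mathcal F(\theta^*)$ satisfies*
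$$\|\theta-\theta^*\|_2\le C\sqrt s\,\Phi_p .$$
*In particular, global solutions exist and satisfy this bound.*

No zero gap or amplitude bound is assumed for the solution itself. The Lipschitz constant $\nu$ can be prescribed, and it affects only the constants.

Let $p^*$ be the supremum of the $p\in(0,1]$ for which $X$ has the $\ell_p$ null space property. This critical exponent is known from noiseless recovery (Gribonval and Nielsen, 2007; Chen and Gu, 2015). It also controls the sensitivity to noise.

**Corollary 1** *Fix $X$, $s$ and $B$, let $\rho=0$, and suppose $0<p^*<1$. There is $v\in\ker X$ such that, with $\eta^2=\epsilon/(2nB)$,*
$$\operatorname{Err}(X^\eta)=\epsilon^{1/(2-p^*)+o(1)}\qquad\text{as }\epsilon\to0 .$$

### 3.3 Sparse Eigenvalue Conditions

Fix a rational $d\ge1$, and consider $s,t$ with $2t=(1+d)s$. Define
$$\kappa^*(p)=\min_{L>d}\frac{L+L^{2/p}}{L-d},\qquad 0<p\le1 .\tag{4}$$
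This function is continuous and strictly decreasing. Bernoulli's inequality gives $\kappa^*(p)\ge2/p$, so it tends to infinity as $p\to0$.

The value $\kappa^*(1)=(\sqrt{1+d}+\sqrt d)^2$ is the $\ell_1$ threshold of Cai and Zhang (2014). For $d=1$, (4) is the threshold for noiseless $\ell_p$ recovery of Davies and Gribonval (2009) and Zhang and Li (2019). We use this threshold as a tool. Lemma 2 proves the form that we need.

**Theorem 3** *Let $p\in(0,1)$ and $\kappa>1$. The constants below depend only on $p,d,\kappa$.*

1. *If $\kappa<\kappa^*(p)$, then $\operatorname{Err}(X)\le C\Phi_p$ for every $X\in\mathcal D(\kappa)$. The bound is attained by (3) with $\nu=1/\kappa$. It holds for every global solution and every $(2t-s)$-sparse stationary solution.*
2. *If $\kappa>\kappa^*(p)$ and $s\ge s_0(p,d,\kappa)$, then for all $\epsilon,\rho,B$ there is $X\in\mathcal D(\kappa)$ with $\operatorname{Err}(X)\ge c\,\Phi_p$.*

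Let $\operatorname{Err}_\kappa$ be the supremum of $\operatorname{Err}(X)$ over all $s$ and all $X\in\mathcal D(\kappa)$, with $d$ fixed.

**Corollary 2** *Let $\kappa>\kappa^*(1)$, and let $p_\kappa\in(0,1)$ solve $\kappa^*(p_\kappa)=\kappa$.*

1. *For $\rho=0$ and fixed $B$, $\operatorname{Err}_\kappa=\epsilon^{1/(2-p_\kappa)+o(1)}$ as $\epsilon\to0$.*
2. *As $B/\epsilon\to\infty$, $\operatorname{Err}_\kappa=O(\epsilon)$ if and only if $\rho=\Omega(\sqrt{\epsilon B})$.*
3. *For fixed $\epsilon$ and $\rho$, $\operatorname{Err}_\kappa\to\infty$ as $B\to\infty$.*

Table 1: The optimal exponent of $\epsilon$ for $d=1$ and $\rho=0$. The ratios are rounded.

| SE ratio $\kappa$ | $<5.83$ | $9.44$ | $13.04$ | $27.42$ | $\to\infty$ |
|---|---|---|---|---|---|
| $p_\kappa$ | ($\ell_1$ regime) | $2/3$ | $1/2$ | $1/4$ | $\to0$ |
| Exponent | $1$ | $3/4$ | $2/3$ | $4/7$ | $\to1/2$ |

Corollary 2 shows how far the estimation theorem of Pan and Zhang (2013) can be improved. Their tuning rule requires $R(2B)$ to be at least a multiple of $t\epsilon B$. For a bounded penalty of height $\lambda^2$, this makes $\lambda$ at least of order $\sqrt{\epsilon B}$. The regularizer (3) has error exponent larger than $1/2$ at every finite ratio. However, beyond the $\ell_1$ threshold no regularizer removes the dependence on $B$, and $\sqrt{\epsilon B}$ is the correct size of the zero gap for linear error.

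The loss is caused by the form of the estimator. The best $s$-sparse least squares fit satisfies $\frac12\|\Delta\|_A^2\le\epsilon\sqrt{2s}\|\Delta\|_2$, where $\Delta$ is its error. On $\mathcal D(\kappa)$ this gives
$$\|\Delta\|_2\le2\kappa\sqrt{2s}\,\epsilon\tag{5}$$
for every $\rho$ and $B$.

## 4 ORACLE TUNING

Definition 1 excludes tuning from the data. The next theorem allows the whole function $R$ to be chosen with knowledge of $\theta^*$ and $e$.

**Theorem 4** *Let $J\ge2$ divide $s$, let $t\ge s$, and put $\kappa=40tJ/s$. For every $\epsilon>0$ there are $X\in\mathcal D(\kappa)$, an $s$-sparse $\theta^*$ and a noise vector with $\|X^Te/m\|_\infty\le\epsilon$ such that the following holds. For every basis function $R$, every global minimizer of (1) satisfies*
$$\|\hat\theta-\theta^*\|_2\ge\frac{2^J}{13\sqrt J}\sqrt s\,\epsilon .$$

For fixed $t/s$, this bound is exponential in $\kappa$, while (5) is linear in $\kappa$. The parameter has $J$ geometrically spaced magnitudes, so its dynamic range is large. We do not claim that the constant in the exponent is optimal.

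## 5 CONCLUSION

Under the correlation bound alone, component-decomposable regularizers pay for weaker SE conditions with a slower dependence on the noise. For penalties fixed before the response is seen, we have determined the optimal exponent and the zero gap that restores linear error. LSY regularizers attain both. Penalties that differ between components are outside our results, and the optimal error under oracle tuning remains open.

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. *arXiv:1804.01230*.

Bickel, P., Ritov, Y., and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, **37**(4).

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, **60**(1).

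Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, **35**(6).

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, **50**(1).

Chen, L. and Gu, Y. (2015). On the null space constant for $\ell_p$ minimization. *arXiv:1503.00426*.

Davies, M. and Gribonval, R. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory*, **55**(5).

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, **85**(1).

Gribonval, R. and Nielsen, M. (2007). Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Applied and Computational Harmonic Analysis*, **22**(3).

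Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. *arXiv:2608.02588*.

Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, **16**.

Pan, Z. and Zhang, C. (2013). High-dimensional inference via Lipschitz sparsity-yielding regularizers. *AISTATS 2013*.

Pan, Z. and Zhang, C. (2015). Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. *Pattern Recognition*, **48**(1).

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, **38**(2).

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, **27**(4).

Zhang, R. and Li, S. (2019). Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. *Applied and Computational Harmonic Analysis*, **47**(3).

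Zhang, Y., Wainwright, M., and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, **11**(1).

## 6 APPENDIX

Consider a design with Gram matrix $H$, and let $g$ be the vector of correlations between its columns and the noise. After subtracting a constant from $\mathcal F$,
$$\mathcal F(\theta^*+\Delta)=\tfrac12\|\Delta\|_H^2-\langle g,\Delta\rangle+r(\theta^*+\Delta).\tag{6}$$
Every positive semidefinite matrix is a Gram matrix, and every $g$ in its range comes from some noise vector. The letters $c,C$ denote positive constants that may change between lines. They depend only on the parameters listed in the statement being proved.

### 6.1 Proof of Theorem 1

To handle an arbitrary $R$, we pass to its Moreau envelope. For $\mu\ge\|H\|_{\rm op}+1/2$, let
$$M(a)=\inf_{u\in\mathbb R}\{R(|u|)+\mu(u-a)^2\}.$$
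This function is even, and $0\le M(a)\le\mu a^2$. It is continuous, since $M(a)-\mu a^2$ is finite and concave.

**Lemma 1** *Let $\hat\theta=\theta^*+\Delta$ be a global minimizer of (6). For every $z\in\mathbb R^n$,*
$$\sum_iM(\theta_i^*)\le\sum_iM(\theta_i^*+z_i)+\|z\|_H^2-\langle g,z\rangle+(\mu+\tfrac12)\|\Delta\|_2^2+\|g\|_2^2 .$$

**Proof.** For any $\xi$, we have $\frac12\|z+\xi\|_H^2\le\|z\|_H^2+\|H\|_{\rm op}\|\xi\|_2^2$ and $-\langle g,\xi\rangle\le\frac12\|g\|_2^2+\frac12\|\xi\|_2^2$. Hence
$$\mathcal F(\hat\theta)\le\mathcal F(\theta^*+z+\xi)\le\|z\|_H^2-\langle g,z\rangle+\tfrac12\|g\|_2^2+\mu\|\xi\|_2^2+r(\theta^*+z+\xi).$$
The infimum over $\xi$ of the last two terms is $\sum_iM(\theta_i^*+z_i)$. On the other hand,
$$\mathcal F(\hat\theta)\ge r(\hat\theta)-\tfrac12\|g\|_2^2-\tfrac12\|\Delta\|_2^2\ge\sum_iM(\theta_i^*)-(\mu+\tfrac12)\|\Delta\|_2^2-\tfrac12\|g\|_2^2 .$$
Combining the two bounds proves the lemma. □

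We now prove the theorem. The absolute row sums of $H=A+\eta^2\sigma\sigma^T$ are at most $K+1$, so we take $\mu=K+2$. Suppose that a regularized estimator has error at most $E\sqrt s<\infty$ on all admissible pairs. Let $T$ index the $s$ largest components of $v$.

**Step 1: $E\ge c\epsilon$.** Put $z_0=\frac{\epsilon}{2(K+1)}\mathbf 1_T$. The pairs $(\frac B2\mathbf 1_T,\,X^\eta z_0)$ and $(\frac B2\mathbf 1_T+z_0,\,0)$ are admissible and give the same response. Therefore $2E\sqrt s\ge\|z_0\|_2$.

It follows that, for admissible pairs, the last two terms in Lemma 1 are at most $CsE^2$.

**Step 2: $M$ grows slowly.** Let $\max\{\rho,E\}<a\le B$. Apply Lemma 1 with $\theta^*=a\mathbf 1_T$, $g=0$ and $z=-E\mathbf 1_T$. It gives $M(a)\le M(a-E)+CE^2$. Repeat this until the argument is at most $\max\{\rho,E\}$, which takes at most $a/E$ steps. Writing $M_\alpha=\max_{[0,\alpha]}M$, we obtain
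$$M_\alpha\le C\min\{\alpha^2,\ \rho^2+E^2+E\alpha\},\qquad 0<\alpha\le B.\tag{7}$$

**Step 3: $M$ cannot be small.** Let $a>0$ with $K\rho\le a\le B$. Take $\theta^*=-av_T$, $g=\epsilon\sigma$ and $z=av$. This $g$ is produced by noise on the added sample alone, and the pair is admissible. Since $Av=0$,
$$\|z\|_H^2=\eta^2a^2\|v\|_1^2\le\tfrac12\epsilon a\|v\|_1=\tfrac12\langle g,z\rangle .$$
Also $\|v\|_1\ge s/K$. Lemma 1 gives
$$\sum_{i\in T}M(a|v_i|)+\frac{s\epsilon a}{2K}\le\sum_{j\in\bar T}M(a|v_j|)+CsE^2.\tag{8}$$

Let $\alpha>0$ with $K\rho\le\alpha\le B/2$. We multiply (8) by $a^{-p-1}$ and integrate over $[\alpha,B]$. Put $I(x,x')=\int_x^{x'}M(u)u^{-p-1}du$. A component $v_i\ne0$ contributes $|v_i|^pI(\alpha|v_i|,B|v_i|)$, and zero components contribute nothing.

Let $w=\min_{i\in T}|v_i|$. Since $M\ge0$,
$$\begin{aligned}I(\alpha|v_i|,B|v_i|)&\ge I(\alpha w,Bw)-I(\alpha w,\alpha|v_i|),&&i\in T,\\ I(\alpha|v_j|,B|v_j|)&\le I(\alpha w,Bw)+I(\alpha|v_j|,\alpha w),&&j\in\bar T,\ v_j\ne0.\end{aligned}$$
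The terms containing $I(\alpha w,Bw)$ can be dropped from both sides, because $\|v_T\|_p^p\ge\|v_{\bar T}\|_p^p$.

For $0<x\le x'\le\alpha$ we have $I(x,x')\le M_\alpha x^{-p}/p$. Hence the remaining $I$-terms, with their weights, total at most $(Ks+n)M_\alpha\alpha^{-p}/p$. Finally, $\int_\alpha^Ba^{-p}da\ge B^{1-p}/2$. We conclude that
$$\psi(\alpha):=\epsilon B(\alpha/B)^p=a_p^{2-p}\alpha^p\le C(M_\alpha+E^2).\tag{9}$$

**Step 4: the choice of $\alpha$.** By (7) and (9), there is a constant $C_1$ such that, for all $\alpha$ as in Step 3,
$$\psi(\alpha)\le C_1(\alpha^2+E^2)\qquad\text{and}\qquad\psi(\alpha)\le C_1(\rho^2+E^2+E\alpha).\tag{10}$$
Fix $c_1\in(0,1/2]$ with $C_1c_1^{2-p}\le1/2$.

*Case 1: $K\rho\le c_1a_p$.* Take $\alpha=c_1a_p$. The first inequality of (10) gives $C_1E^2\ge\frac12c_1^pa_p^2$. Hence $E\ge ca_p\ge c\Phi_p$.

*Case 2: $K\rho>c_1a_p$.* Then $\psi(K\rho)\le C\rho^2$. Fix a constant $C_2\ge2C_1$ with $\psi(K\rho)\le C_2\rho^2$, and define $\alpha\ge K\rho$ by $\psi(\alpha)=C_2\rho^2$.

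If $\alpha>B/2$, then $\epsilon B/\rho^2<2C_2$. Thus $\Phi_p\le C\epsilon$, and Step 1 suffices.

Otherwise, the second inequality of (10) gives $\rho^2\le E^2+E\alpha$. Since $\alpha\ge\rho$,
$$E\ge\frac{\rho^2}{2\alpha}=\tfrac12C_2^{-1/p}\,\epsilon\,(\epsilon B/\rho^2)^{1/p-1}.$$
Together with Step 1, this gives $E\ge c\Phi_p$. □

### 6.2 Proof of Theorem 2

Write $R(u)=\epsilon u+R_0(u)$, and let $r_0$ be the regularizer with basis function $R_0$. The function $R_0$ is concave and increasing with $R_0(0)=0$, so it is subadditive. From (3) and $D\ge\delta$ we get:

- (a) $R_0(u)\le h(1+u/\delta)^p$ for all $u$, and $R_0(u)\ge hu/\delta$ for $u\le\delta$.
- (b) For $u\ge\delta$, the ratio $R_0(u)/u^p=h(1/u+1/D)^p$ is non-increasing.
- (c) For $u\ge\delta$, $\zeta R_0(u)\ge2\epsilon B^{1-p}u^p\ge2\epsilon\min\{u,B\}$.

Let $\Delta=\theta-\theta^*$ and $\mathcal S=\operatorname{supp}(\theta^*)$. Let $T$ index the $s$ largest components of $\Delta$, and put
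$$Z=\tfrac12\|\Delta\|_A^2+r_0(\Delta_{\bar T}).$$

We use $\mathcal F(\theta)\le\mathcal F(\theta^*)$ and $\langle g,\Delta\rangle\le\epsilon\|\Delta\|_1$. Outside $\mathcal S$, the linear part of $R$ cancels the noise term. On $\mathcal S$, we have $|\Delta_i|+|\theta_i^*|-|\theta_i|\le2\min\{|\Delta_i|,B\}$. Since $r_0(\Delta_{\bar T})\le r_0(\Delta_{\bar{\mathcal S}})$,
$$Z\le\sum_{i\in\mathcal S}\big[R_0(|\theta_i^*|)-R_0(|\theta_i|)+2\epsilon\min\{|\Delta_i|,B\}\big].\tag{11}$$
Subadditivity and monotonicity then give
$$Z\le\sum_{i\in T}\big[R_0(|\Delta_i|)+2\epsilon\min\{|\Delta_i|,B\}\big].\tag{12}$$

**Step 1: the large components lie in the cone.** Let $\Delta''$ keep the components outside $T$ with magnitude at most $\delta$, and let $\Delta'=\Delta-\Delta''$. We claim that
$$\|\Delta'_{\bar T}\|_p^p\le(1+\zeta)\|\Delta'_T\|_p^p .$$
This is clear if $\Delta'_{\bar T}=0$. Otherwise $w=\min_{i\in T}|\Delta_i|>\delta$, and (12) with (c) gives $r_0(\Delta'_{\bar T})\le(1+\zeta)r_0(\Delta_T)$. We now use the comparison argument of Gribonval and Nielsen (2007). By (b),
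$$r_0(\Delta'_{\bar T})\ge\frac{R_0(w)}{w^p}\|\Delta'_{\bar T}\|_p^p,\qquad r_0(\Delta_T)\le\frac{R_0(w)}{w^p}\|\Delta_T\|_p^p .$$
The claim follows. Consequently,
$$\phi\|\Delta'\|_2\le\|\Delta'\|_A\le\sqrt{2Z}+\|\Delta''\|_A .$$

**Step 2: a first error bound.** By (a), $\|\Delta''\|_1\le\delta Z/h$. Hence $\|\Delta''\|_2^2\le\delta\|\Delta''\|_1\le4Z/\nu$. Splitting $\Delta''$ into blocks of size $s$ in decreasing order of magnitude gives
$$\|\Delta''\|_A\le\sqrt K\big(\|\Delta''\|_2+\|\Delta''\|_1/\sqrt s\big).$$
With Step 1, this yields
$$\|\Delta\|_2\le C\Big(\sqrt Z+\frac Z{\delta\sqrt s}\Big).\tag{13}$$

By (a) and (c), each summand in (12) is at most $3h(1+|\Delta_i|/\delta)^p$. For $|\Delta_i|<\delta$, this uses (c) at $u=\delta$. Put $x=\|\Delta\|_2/(\delta\sqrt s)$. Jensen's inequality gives $Z\le3hs(1+x)^p$, so (13) implies $x\le C(1+x)^p$.

Since $p<1$, we obtain $x\le C$ and $Z\le Cs\delta^2$. Substituting the last bound into (13), we have
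$$\|\Delta\|_2\le C\delta\sqrt s,\qquad\|\Delta\|_2^2\le C_3Z.\tag{14}$$
These constants do not depend on $\beta$. Fix $\beta\in(0,1/2]$ with $C_3\nu\beta^2\le1/2$.

**Step 3: using the zero gap.** If $\delta>\beta\rho$, then $\delta\le Ca_p$ and $\rho\le Ca_p$. In this case $a_p\le C\Phi_p$, and (14) proves the theorem.

Suppose that $\delta=\beta\rho$, which implies $\rho\ge a_p$. For $i\in\mathcal S$ we have $|\theta_i^*|\ge\delta$. Moreover, $|\theta_i|<\delta$ implies $|\Delta_i|\ge\rho/2$. Therefore
$$R_0(|\theta_i^*|)-R_0(|\theta_i|)\le h\mathbf 1\{|\theta_i|<\delta\}+\frac hD|\Delta_i|\le\nu\beta^2\Delta_i^2+\frac hD|\Delta_i| .$$
By (11) and (14),
$$\|\Delta\|_2^2\le\tfrac12\|\Delta\|_2^2+C_3(h/D+2\epsilon)\sqrt s\,\|\Delta\|_2 .$$
Finally, $h/D=(2/\zeta)^{1/p}\epsilon(\epsilon B/h)^{1/p-1}\le C\Phi_p$ and $\epsilon\le\Phi_p$. This proves the error bound.

The set $\{\mathcal F\le\mathcal F(\theta^*)\}$ is thus bounded. It is also closed and non-empty, so a global solution exists. □

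### 6.3 Proof of Corollary 1

For each $p\in(p^*,1]$, choose $v\in\ker X$ with $\|v\|_\infty=1$ and $\|v_T\|_p\ge\|v_{\bar T}\|_p$. As $p\downarrow p^*$, a limit point $v$ satisfies this inequality at $p^*$. Since $p^*>0$, the kernel contains no non-zero $s$-sparse vector. Hence Theorem 1 applies with a finite $K$ and gives $\operatorname{Err}(X^\eta)\ge ca_{p^*}$.

There are $p<p^*$, arbitrarily close to $p^*$, for which $X$ has the null space property and so satisfies an $\mathrm{RE}_p$ condition. This condition passes to $X^\eta$, because $A\preceq H\preceq A+\frac12I$. Theorem 2 gives $\operatorname{Err}(X^\eta)\le Ca_p$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$ and then $p\uparrow p^*$. □

### 6.4 Proof of Theorem 3 and Corollary 2

The next lemma uses the averaging over sparse vectors of Cai and Zhang (2014) and a Hölder step as in Zhang and Li (2019).

**Lemma 2** *Let $p\in(0,1)$ and $1<\kappa<\kappa^*(p)$. There are $\zeta\in(0,1]$ and $\phi>0$, depending only on $p,d,\kappa$, such that every $X\in\mathcal D(\kappa)$ satisfies $\mathrm{RE}_p(\zeta,\phi)$.*

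**Proof.** Choose $\zeta\in(0,1]$ with
$$\omega:=(1+\zeta)^{2/p}\kappa/\kappa^*(p)<1 .$$
Let $\Delta$ lie in the cone of Definition 3, and let $w=\min_{i\in T}|\Delta_i|$. Then
$$\|\Delta_{\bar T}\|_2^2\le w^{2-p}\|\Delta_{\bar T}\|_p^p\le2\|\Delta_T\|_2^2 .$$
So it suffices to prove $\|\Delta\|_A\ge c\|\Delta_T\|_2$. This is clear if $\Delta$ is $2t$-sparse.

Otherwise, rescale $\Delta$ so that the numbers $\pi_j=\min\{1,|\Delta_j|\}$, $j\in\bar T$, sum to the integer $k=ds$. Put $Q=k^{-1}\sum_j\pi_j^2\in(0,1]$. Hölder's inequality and the cone condition give
$$kQ^{p-1}\le\sum_j\pi_j^p\le(1+\zeta)s\big(\|\Delta_T\|_2^2/s\big)^{p/2}.$$
Hence
$$s\,d^{2/p}Q^{2-2/p}\le(1+\zeta)^{2/p}\|\Delta_T\|_2^2.\tag{15}$$
In particular, $k\le C\|\Delta_T\|_2^2$.

*Rounding.* Let $W=\{j\in\bar T:\pi_j<1\}$, and let $G$ be the complement of $W$. We round $\pi$ by pivotal sampling (Deville and Tillé, 1998). While two entries are fractional, change them by opposite random amounts of mean zero, so that both stay in $[0,1]$ and one becomes integral. The result is a $0/1$ vector with $k$ ones.

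Restrict this vector to $W$, multiply it by the signs of $\Delta$, and call it $\xi$. Then $\mathbb E\xi=\Delta_W$ and $\mathbb E\|\xi\|_2^2=P:=\sum_W\pi_j$. The rounding is a martingale with $2$-sparse increments, and $\kappa_+(2)\le1$. Orthogonality of the increments gives
$$\mathbb E\|\xi-\Delta_W\|_A^2\le\mathbb E\|\xi-\Delta_W\|_2^2=P-\sum_W\pi_j^2.\tag{16}$$

*Two sparse vectors.* For $\alpha\in[0,1]$, define
$$U=\frac\kappa{\kappa-1}\Delta_G+\frac{1+\alpha}2\xi,\qquad V=\frac1{\kappa-1}\Delta_G-\frac{1-\alpha}2\xi .$$
They are supported on a common set of size $2t$, and $\mathbb E(U-V)=\Delta$. Therefore
$$\kappa^{-1}\mathbb E\|U\|_2^2-\mathbb E\|V\|_2^2\le\mathbb E\|U\|_A^2-\mathbb E\|V\|_A^2=\Delta^TA\,\mathbb E(U+V)+\alpha\,\mathbb E\|\xi-\Delta_W\|_A^2 .$$
Put $\gamma=1-1/\kappa$. Expanding the left side and using (16), we get
$$\Delta^TA\,\mathbb E(U+V)\ge\frac{\|\Delta_G\|_2^2}{\kappa-1}+\sum_W\Big[\alpha\pi_j^2-\frac{\gamma(1+\alpha)^2}4\pi_j\Big].$$
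For $j\in G\setminus T$, we have $\pi_j=1$ and
$$\frac{\Delta_j^2}{\kappa-1}\ge\frac1{\kappa-1}=\max_{a\in\mathbb R}\Big[a-\frac{\gamma(1+a)^2}4\Big].$$
Thus
$$\Delta^TA\,\mathbb E(U+V)\ge\frac{\|\Delta_T\|_2^2}{\kappa-1}-kY,\qquad Y=\frac{\gamma(1+\alpha)^2}4-\alpha Q.\tag{17}$$

*The choice of $\alpha$.* If $Q\ge\gamma$, take $\alpha=1$, so that $Y\le0$.

Otherwise, put $Q'=\max\{Q,\gamma/2\}$ and $\alpha=2Q'/\gamma-1$. Then $\alpha Q=\alpha Q'$, and
$$(\kappa-1)Y=Q'\big[\kappa(1-Q')-1\big].$$
Taking $L=d/Q'$ in (4) gives $\kappa^*(p)(1-Q')\le1+(d/Q')^{2/p-1}$. Using $\kappa<\kappa^*(p)$, $Q'\ge Q$ and (15), we obtain
$$(\kappa-1)kY\le\frac\kappa{\kappa^*(p)}\,s\,d^{2/p}Q'^{\,2-2/p}\le\omega\|\Delta_T\|_2^2 .$$

In both cases, the right side of (17) is at least $(1-\omega)\|\Delta_T\|_2^2/(\kappa-1)$. Since $U+V$ is $2t$-sparse, the left side is at most
$$\|\Delta\|_A\,\mathbb E\|U+V\|_2\le C\|\Delta\|_A(\|\Delta\|_2+\sqrt k)\le C\|\Delta\|_A\|\Delta_T\|_2 .$$
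Hence $\|\Delta\|_A\ge c\|\Delta_T\|_2$. □

**Proof of Theorem 3.1.** Lemma 2 and Theorem 2 give the bound for global solutions.

For stationary solutions, we use the argument of Pan and Zhang (2013, Theorem 4). Let $\tilde\theta$ be $(2t-s)$-sparse, and suppose that all directional derivatives of $\mathcal F$ at $\tilde\theta$ are non-negative. The function $r+\frac\nu2\|\cdot\|_2^2$ is convex, and $\nu\le\kappa_-(2t)$. Hence $\mathcal F$ is convex on the segment from $\tilde\theta$ to $\theta^*$. It follows that $\mathcal F(\tilde\theta)\le\mathcal F(\theta^*)$, and Theorem 2 applies. □

**Proof of Theorem 3.2.** We use a design with a two-level null vector, as in Davies and Gribonval (2009). Let $L_0$ attain the minimum in (4). Put $N=\lfloor L_0s\rfloor$, $L=N/s$ and $b=L^{-1/p}$. For large $s$ we have $L>d$, and so $b<1$. Let
$$v=(\mathbf 1_s,\,b\mathbf 1_N),\qquad A_0=I-vv^T/\|v\|_2^2 .$$
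Then $\|v_T\|_p=\|v_{\bar T}\|_p$.

A $2t$-sparse unit vector has squared inner product at most $s(1+db^2)$ with $v$. So the minimum SE of $A_0$ is at least
$$1-\frac{1+db^2}{1+Lb^2}=\frac{L-d}{L+L^{2/p}} .$$
As $s\to\infty$, this tends to $1/\kappa^*(p)>1/\kappa$. Hence there is a constant $c_0<1$ such that $A=c_0A_0$ has minimum SE at least $1/\kappa$ for all large $s$.

Take a design with Gram matrix $A$, and let $\eta^2n=\min\{1-c_0,\ \epsilon/(2B)\}$. Then $X^\eta\in\mathcal D(\kappa)$. The absolute row sums of $A$ are at most $1+n/s$. Thus Theorem 1 applies with $K=2+L_0$. □

**Proof of Corollary 2.** By Theorem 3, whenever $0<p<p_\kappa<p'<1$,
$$c\,\Phi_{p'}\le\operatorname{Err}_\kappa\le C\,\Phi_p .$$
For Part 1, let $\epsilon\to0$ and then $p,p'\to p_\kappa$.

For every $q\in(0,1)$, we have $a_q/\epsilon\to\infty$ as $B/\epsilon\to\infty$. By (2), $\Phi_q=O(\epsilon)$ in this limit if and only if $\epsilon B/\rho^2=O(1)$. This gives Part 2.

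Part 3 holds because $\Phi_{p'}\to\infty$ as $B\to\infty$. □

### 6.5 Proof of Theorem 4

Put
$$k=\frac sJ,\qquad N=4t,\qquad L=\frac Nk\ge8,\qquad b=\frac1{2L},\qquad B=\frac{\epsilon(4L)^J}8 .$$
Let $v=(\mathbf 1_k,b\mathbf 1_N)$ and $n_0=k+N$.

**The instance.** The Gram matrix is block diagonal, with blocks numbered $0,\dots,J-1$. Each block equals $0.9(I-vv^T/\|v\|_2^2)$. To block $0$ we add $\eta^2\mathbf 1\mathbf 1^T$, where $\eta^2=\epsilon/(2n_0B)$.

Since $\eta^2n_0\le0.1$, all eigenvalues are at most $1$. The minimum SE is at least
$$0.9\,\frac{(N-2t)b^2}{k+Nb^2}=\frac{0.9}{2+8L}\ge\frac1{10L}=\frac1\kappa .$$
So the design belongs to $\mathcal D(\kappa)$.

On block $j$, let $\theta^*$ equal $(u_j\mathbf 1_k,0)$, where $u_j=Bb^j$. Let $g=-\epsilon\mathbf 1$ on block $0$, and $g=0$ on the other blocks. This $g$ is in the range of the Gram matrix.

**The error bound.** Fix any $R$ and any global minimizer $\theta^*+\Delta$. The objective separates over the blocks, so Lemma 1 applies on each block. We use it on block $j$ with $\mu=2$ and $z=-u_jv$. Write $\Delta^{(j)}$ for the restriction of $\Delta$ to that block.

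For $1\le j\le J-1$, we obtain
$$kM(u_j)\le kL\,M(u_{j+1})+\tfrac52\|\Delta^{(j)}\|_2^2.\tag{18}$$
On block $0$, we have $\|z\|_H^2\le\frac12\epsilon B\|v\|_1=\frac12\langle g,z\rangle$ and $\|v\|_1\ge k$. Since $M(u_0)\ge0$,
$$\tfrac12k\epsilon B\le kL\,M(u_1)+\tfrac52\|\Delta^{(0)}\|_2^2+k(1+L)\epsilon^2.\tag{19}$$

Multiply (18) by $L^j$, sum over $j$, and add (19). The intermediate values of $M$ cancel, and $M(u_J)\le2u_J^2$. Hence
$$\tfrac12k\epsilon B\le2kL^JB^2b^{2J}+\tfrac52L^J\|\Delta\|_2^2+k(1+L)\epsilon^2 .$$
By the choice of $B$, the first term on the right equals $k\epsilon B/4$. The last term is at most $k\epsilon B/8$, because $(4L)^J\ge64(1+L)$ for $J\ge2$ and $L\ge8$. Therefore
$$\|\Delta\|_2^2\ge\frac{k\epsilon B}{20L^J}=\frac{4^J}{160}\cdot\frac sJ\,\epsilon^2 .$$
Since $\sqrt{160}<13$, the theorem follows. □
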